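\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\Fin}{F_{\mathsf{in}}}
\newcommand{\Fout}{F_{\mathsf{out}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{An exponential gap in query complexity for rank constraints versus low-rank factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A rank constraint can be enforced by projection, as in projected gradient descent (PGD), or by a factorization $X=AB^\top$. Ha, Liu and Barber showed that second-order stationary points of the factorized objective are fixed points of PGD at step sizes up to $1/\beta$, where $\beta$ is the smoothness parameter. We show that the two approaches can nevertheless be exponentially far apart. For each $r$ we construct strongly convex, non-quadratic functions of an $n\times n$ matrix, with condition number at most $23$ and a minimizer of rank $r$. PGD at step size $1/\beta$ converges linearly on them from a fixed starting point, while any randomized algorithm that evaluates the width-$r$ factorized objective and its derivatives needs $e^{\Omega(n)}$ evaluations. We then identify two sharp thresholds. For rank-one minimizers and width one, the factorized query complexity is bounded independently of $n$ below the condition number $\kappa_\star\approx13.85$, and is exponential above it. For strongly convex functions with a Lipschitz Hessian, a PGD guarantee that holds from every starting point transfers to factorized algorithms if the step size is below $1/\beta$. At rank one, with the constraint active, this transfer fails for step sizes arbitrarily close to $1/\beta$ from above.
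\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eqn:problem}
\min_{X\in\R^{n\times n}}\big\{\f(X):\rank(X)\le r\big\},
\end{equation}
where $\f$ is $\alpha$-strongly convex and $\beta$-smooth, with condition number $\kappa=\beta/\alpha$. One way to solve it is projected gradient descent (PGD),
\begin{equation}\label{eqn:PGD}
X_{t+1}=\Proj_r\big(X_t-\eta\nabla\f(X_t)\big),
\end{equation}
where $\Proj_r$ returns a best approximation of rank at most $r$. Another, following Burer and Monteiro~\cite{BM}, is to apply an unconstrained method to
\begin{equation}\label{eqn:factored}
\g(A,B)=\f(AB^\top),\qquad A,B\in\R^{n\times r}.
\end{equation}

Ha, Liu and Barber~\cite{HLB} asked how the outputs of these two approaches are related. They proved that each second-order stationary point (SOSP) of $\g$ gives a fixed point of PGD for all $\eta\le1/\beta$, and they used this to carry optimality guarantees from~\eqref{eqn:PGD} over to~\eqref{eqn:factored}. Later work determined the condition numbers at which spurious SOSPs appear~\cite{ZJSL,ZBL,Zhang,MZ}.

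A spurious SOSP only defeats a method that stops there. An algorithm is free to restart, add noise, change its regularizer, or use higher derivatives. We therefore ask whether, whenever PGD solves~\eqref{eqn:problem} quickly, \emph{some} algorithm working with $\g$ can do so too.

\subsection{Separating full-dimensional and factorized approaches}

The answer is no, even when the unconstrained minimizer of $\f$ has rank $r$. Our main result is the following.
\begin{quote}
There are problems with $\kappa\le23$ on which PGD, run with $\eta=1/\beta$ from a fixed starting point, converges at a linear rate independent of $n$, while every algorithm that sees only $\g$ and its derivatives needs exponentially many evaluations.
\end{quote}
We then determine where gaps of this kind begin.
\begin{itemize}
\item In Section~\ref{sec:kappa} we take $r=1$ and assume that the unconstrained minimizer has rank one. A number of evaluations of $\g$ independent of $n$ suffices if $\kappa<\kappa_\star\approx13.85$, and exponentially many are needed if $\kappa>\kappa_\star$. With access to $\nabla\f$ at rank-one matrices, a number independent of $n$ suffices for every $\kappa$.
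\item In Section~\ref{sec:step} we assume that PGD succeeds from every starting point and that $\nabla^2\f$ is Lipschitz. If $\eta<1/\beta$, a factorized algorithm succeeds too. For $r=1$, $\eta=2/(\alpha+\beta)$ and any $\kappa>1$, there are examples with an active rank constraint where the gap is exponential. So the bound $1/\beta$ of~\cite{HLB} cannot be relaxed, even if SOSPs are replaced by the output of an arbitrary factorized algorithm.
\end{itemize}

\subsection{Notation}
We write $\M_r$ for the set of matrices of rank at most $r$, and $\fro{X}$, $\norm{X}$, $\sigma_r(X)$ for the Frobenius norm, spectral norm and $r$-th singular value. The standard basis vectors are $e_i$, and $E_{ij}=e_ie_j^\top$. The class $\F(\alpha,\beta)$ consists of the $C^2$ functions on $\R^{n\times n}$ whose Hessian has its spectrum in $[\alpha,\beta]$ at every point. Such functions satisfy the restricted convexity and smoothness conditions of~\cite{HLB} at every rank. A function has \emph{curvature strictly inside} $(\alpha,\beta)$ if all these spectra lie in one compact subinterval of $(\alpha,\beta)$. Constants never depend on $n$.

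\section{Main result}

\subsection{Preliminaries: what a query reveals}

A \emph{full query} at $X\in\M_r$ returns $\f(X)$ and $\nabla\f(X)$. Each step of PGD uses one full query. A \emph{factorized query} at $(A,B)$ returns $\g(A,B)$ and all derivatives of $\g$ at that point. A \emph{factorized algorithm} is any adaptive, possibly randomized procedure that learns about $\f$ only through factorized queries. Its computation is unrestricted, and so is the size of $(A,B)$.

The function $\g$ depends only on the restriction of $\f$ to $\M_r$, whereas PGD also uses the component of $\nabla\f$ normal to $\M_r$. When $r=1$, for instance, adding a $2\times2$ minor of $X$ to $\f$ changes PGD and leaves $\g$ unchanged. Our examples place the only accessible information about the solution in such minors.

We use families $\{\f_u\}$ of $C^\infty$ functions, one family for each large $n$. The index $u$ is uniform on the unit sphere of a subspace of $\R^n$ of dimension at least $n/2$, and $\f_u$ has a unique minimizer $X_u$ over $\M_r$. The algorithm knows the family but not $u$. We call the family \emph{hard} if there is $c>0$ such that, for all large $n$, the output $X$ of any factorized algorithm making at most $e^{cn}$ queries satisfies
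\[
\mathbb P\big\{\fro{X-X_u}\le\sigma_r(X_u)/5\big\}\le e^{-cn}.
\]

\begin{lemma}\label{lem:needle}
A family is hard if the following hold for some $C^\infty$ function $\f_\varnothing$ and some constant $\delta_0>0$.
\begin{enumerate}
\item[(i)] For each $X\in\M_r$ there are unit vectors $a,b$ such that $\f_u=\f_\varnothing$ on a neighborhood of $X$ in $\M_r$ whenever $|a^\top u|,|b^\top u|<\delta_0$.
\item[(ii)] The value $\sigma=\sigma_r(X_u)>0$ does not depend on $u$, and $\fro{X_u-X_v}\ge\frac\sigma3\fro{uu^\top-vv^\top}$ for all $u,v$.
\end{enumerate}
\end{lemma}
\noindent Lemmas~\ref{lem:needle}--\ref{lem:lift} are proved in Appendix~\ref{app}.

\subsection{A lower bound for the factorized problem}

\begin{theorem}\label{thm:main}
Fix $r\ge1$, $\beta\ge23\alpha>0$ and $\eta\in(0,1/\beta]$. There is a family of functions $\f_u\in\F(\alpha,\beta)$, whose unconstrained minimizers $X_u$ are positive semidefinite of rank $r$, with the following properties.
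\begin{enumerate}
\item[(a)] There is a point $X_0\in\M_r$ that does not depend on $u$, with $X_0=0$ if $r=1$, from which PGD at step size $\eta$ satisfies
\[\fro{X_t-X_u}\le C(1-\eta\alpha)^t\,\sigma_r(X_u)\quad\text{for all }t.\]
The constant $C$ does not depend on $n$ or $u$.
\item[(b)] The family is hard.
\end{enumerate}
\end{theorem}

\subsubsection{Regularized, symmetric and wider factorizations}\label{sec:wide}
Adding a known regularizer to $\g$ gives no new information, so part (b) covers regularized factorizations. It covers the symmetric factorization $X=AA^\top$ as well. It also covers methods based on Riemannian gradients and Hessians, since these are determined by the derivatives of $\g$.

It does matter that the factors have exactly $r$ columns. With $r+1$ columns, the Hessian of the factorized objective at $([A\ 0],[B\ 0])$, in the direction $([0\ a],[0\ b])$, equals $2a^\top\nabla\f(AB^\top)b$. One query at width $r+1$ therefore simulates a full query at rank $r$. In Theorem~\ref{thm:main}, a single extra column reduces the number of queries from $e^{\Omega(n)}$ to $O(1)$.

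\subsection{Proof of Theorem~\ref{thm:main}}

We build a function of a small matrix, whose last row and column will later be rotated into the random direction $u$. For $M\in\R^{d\times d}$, let $M^\circ$ be the leading $(d-1)\times(d-1)$ block, and let $\rho(M)$ be the Euclidean norm of the other entries. Given $\gamma_1,\gamma_2\in(\alpha,\beta)$, put
\[
N(M)=\frac{\gamma_1}2\sum_{i<d}(M_{id}^2+M_{di}^2)+\frac{\gamma_2}2M_{dd}^2 .
\]
A \emph{template} is a $C^\infty$ function $F$ on $\R^{d\times d}$, with curvature strictly inside $(\alpha,\beta)$, such that:
\begin{enumerate}
\item[(T1)] the unconstrained minimizer of $F$ is $ww^\top$, where $w_d^2\ge\norm{w}^2/3>0$;
\item[(T2)] for some $\gamma_1,\gamma_2$, some $\delta>0$ and some $C^\infty$ function $\Phi$, we have $F(M)=\Phi(M^\circ)+N(M)$ whenever $\rank(M)\le1$ and $\rho(M)<\delta$.
\end{enumerate}

The next lemma joins two functions at little cost in curvature. The one after it turns a template into a hard family.

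\begin{lemma}\label{lem:glue}
Let $\rho(X)$ be the norm of a fixed orthogonal projection of $X$, and let $\rho_0>0$, $L\ge1$. There is a $C^\infty$ function $\chi$ of $\rho$, with values in $[0,1]$, equal to $0$ for $\rho\le\rho_0$ and to $1$ for $\rho\ge e^L\rho_0$, with the following property. Suppose that $F_0,F_1$ are $C^\infty$, and that $|F_1-F_0|\le K\rho^2$ and $\fro{\nabla F_1-\nabla F_0}\le K\rho$ wherever $\rho_0\le\rho\le e^L\rho_0$. Then the Hessian of $(1-\chi)F_0+\chi F_1$ is within $C_0K/L$ of $(1-\chi)\nabla^2F_0+\chi\nabla^2F_1$ in operator norm, where $C_0$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{lem:lift}
Let $F$ be a template, $r\ge1$ and $R_0>1+\norm{w}^2$. There are a constant $\Lambda>R_0$, matrices $Q_u$ with $d$ orthonormal columns, and a hard family $\f_u\in\F(\alpha,\beta)$, such that
\begin{equation}\label{eqn:lift}
\nabla\f_u\big(\diag(\Lambda I_{r-1},Q_uMQ_u^\top)\big)=\diag\big(0,\,Q_u\nabla F(M)Q_u^\top\big)\quad\text{if }\fro{M}<R_0.
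\end{equation}
In particular, the unconstrained minimizer of $\f_u$ is $X_u=\diag(\Lambda I_{r-1},Q_uww^\top Q_u^\top)$.
\end{lemma}

By rescaling we may assume that $\beta=7.36$ and $\alpha\le0.32$, so that $\eta<1/6$. Take $d=3$, and write $x=M_{11}$, $y_1=M_{13}$, $y_2=M_{31}$, $z=M_{33}$. Define
\begin{align*}
\Fout(M)&=2(x-1)^2+(x-z)^2+\tfrac12(y_1-z)^2+\tfrac12(y_2-z)^2+\tfrac32\sum_{i=2\text{ or }j=2}M_{ij}^2,\\
\Fin(M)&=2(x-1)^2+x^2+\tfrac32\big(\fro{M}^2-x^2\big)-2(xz-y_1y_2).
\end{align*}
The minimizer of $\Fout$ is $M_\star=(e_1+e_3)(e_1+e_3)^\top$. The only term of $\Fout$ that couples $M^\circ$ to the other entries is $-2xz$. In $\Fin$ this term has been completed to a minor.

The Hessian of $\Fin$ has eigenvalues $1,2,3,5,7$. The Hessian of $\Fout$ has eigenvalues $1$, $3$, and the roots of $\lambda^3-11\lambda^2+28\lambda-8$. This cubic has signs $-,+,-,+$ at $0.325,\,1,\,4,\,7.35$. Hence both functions have curvature strictly inside $(\alpha,\beta)$.

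\subsubsection{Claim (a): PGD reaches the minimizer}
Run rank-one PGD on $\Fout$ from $M_0=0$. The first two iterates are $M_1=x_1E_{11}$ and $x_2E_{11}$, where $x_1=4\eta$ and $x_2=x_1+\eta(4-6x_1)$. Since $0<x_1<x_2<2/3$, we can choose a level $\ell$ with $\Fout(x_2E_{11})<\ell<\Fout(M_1)$. We now perturb the function so that the second step leaves the line through $E_{11}$.

Let $\omega(M)=\omega_1(M^\circ)\,\omega_2(\rho(M))$ be a $C^\infty$ bump function, with $\omega_1=1$ near $M_1^\circ$ and $\omega_2=1$ near $0$. Choose its support to be a compact subset of $\{\Fout>\ell\}\setminus\{0\}$. Put
\[
h(M)=\omega(M)\big[M_{12}+M_{21}+(M_{11}M_{23}-M_{13}M_{21})+(M_{11}M_{32}-M_{12}M_{31})\big].
\]
Let $M_t$ be the PGD iterates from $0$ for $F_\theta=\Fout-\theta h$, and let $W_t=M_t-\eta\nabla F_\theta(M_t)$. The point $M_1$ is unchanged, and
\[
W_1=\begin{pmatrix}x_2&\eta\theta&0\\ \eta\theta&0&\eta\theta x_1\\0&\eta\theta x_1&2\eta x_1\end{pmatrix}.
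\]
Since $2\eta x_1<x_2$, we have $M_2\to x_2E_{11}$ as $\theta\to0$. Fix $\theta>0$ so small that $F_\theta(M_2)<\ell$, that $F_\theta>\ell$ on the support of $\omega$, and that $F_\theta$ and $\Fin-\theta h$ have curvature strictly inside $(\alpha,\beta)$.

The definition of the projection gives $\inner{\nabla F_\theta(M_t)}{M_{t+1}-M_t}\le-\frac1{2\eta}\fro{M_{t+1}-M_t}^2$. The curvature of $F_\theta$ is bounded by a number smaller than $1/\eta$, so for some $c>0$,
\[
F_\theta(M_{t+1})\le F_\theta(M_t)-c\,\fro{M_{t+1}-M_t}^2 .
\]
Thus the iterates are bounded, $M_{t+1}-M_t\to0$, and $M_t$ lies outside the support of $\omega$ for all $t\ge2$.

\paragraph{Positivity.} The matrix $W_1$ is symmetric, nonnegative and primitive. By the Perron--Frobenius theorem its projection is unique and equals $w_2w_2^\top$, for a vector $w_2$ with positive entries. Suppose that $t\ge2$ and $M_t=w_tw_t^\top$ with $w_t>0$, and write $y=y_1=y_2$. Then $W_t$ is symmetric, with
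\begin{gather*}
(W_t)_{11}=(1-6\eta)x+2\eta z+4\eta,\qquad (W_t)_{13}=(1-\eta)y+\eta z,\\
(W_t)_{33}=(1-4\eta)z+2\eta x+2\eta y,
\end{gather*}
and its second row is $1-3\eta$ times that of $M_t$. All entries are positive. Hence $M_{t+1}=w_{t+1}w_{t+1}^\top$ is again unique, with $w_{t+1}>0$ and
\begin{equation}\label{eqn:eig}
W_tw_{t+1}=\norm{w_{t+1}}^2w_{t+1},\qquad\norm{w_{t+1}}^2\ge(W_t)_{11}\ge4\eta .
\end{equation}

\paragraph{Limit points.} Let $w=(a,a',b)^\top\ge0$ be a limit point of $w_t$. Passing to the limit in~\eqref{eqn:eig} gives $w\ne0$ and $\nabla\Fout(ww^\top)w=0$. The second row of this equation reads $3a'\norm{w}^2=0$, so $a'=0$. The third row reads $b(4b+a)(b-a)=0$. The first row then gives $a^2=2/3$ if $b=0$, and $a=1$ if $b=a$. Since the steps tend to zero, $M_t$ converges either to $\frac23E_{11}$ or to $M_\star$.

Suppose that the limit is $\frac23E_{11}$. Then the positive ratios $s_t=(w_t)_3/(w_t)_1$ tend to zero. The third row of~\eqref{eqn:eig} gives
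\[
\big(\norm{w_{t+1}}^2-(W_t)_{33}\big)s_{t+1}\ge(W_t)_{13}\ge(1-\eta)(M_t)_{11}\,s_t .
\]
Hence $\liminf s_{t+1}/s_t\ge(1-\eta)/(1-2\eta)>1$, a contradiction. So $M_t\to M_\star$.

Near $M_\star$ the map $\Proj_1$ is differentiable, and its derivative at $M_\star$ is the orthogonal projection onto the tangent space of $\M_1$. The PGD map thus has a derivative of norm less than $1-\eta\alpha$ at $M_\star$. It follows that $\fro{M_t-M_\star}\le C(1-\eta\alpha)^t$.

\subsubsection{Claim (b): the minimizer can be hidden}
By positivity and convergence, $\rho_1=\inf_{t\ge2}\rho(M_t)$ is positive. The difference $\Fout-\Fin$ is a quadratic form in $(y_1,y_2,z)$, so Lemma~\ref{lem:glue} applies with an absolute constant $K$. Choose $L$ large, and then $\rho_0$ with $e^L\rho_0<\rho_1$. The function
\[
F=(1-\chi)(\Fin-\theta h)+\chi\,(\Fout-\theta h)
\]
has curvature strictly inside $(\alpha,\beta)$. It agrees with $F_\theta$ near $M_\star$ and near each $M_t$ with $t\ge2$. It also has the same gradient as $F_\theta$ at $M_0$ and $M_1$, where $\rho=0$. So $F$ has the same minimizer and the same PGD iterates as $F_\theta$, and (T1) holds.

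If $\rank(M)\le1$ then all $2\times2$ minors vanish. If in addition $\rho(M)$ is small, then
\[
F(M)=2(x-1)^2+x^2+\tfrac32\big(\fro{M}^2-x^2\big)-\theta\,\omega_1(M^\circ)(M_{12}+M_{21}).
\]
This is (T2) with $\gamma_1=\gamma_2=3$. Apply Lemma~\ref{lem:lift} with $R_0>1+\sup_t\fro{M_t}$ to obtain a hard family.

Finally, $\norm{W_t}=\norm{M_{t+1}}<\Lambda$. So by~\eqref{eqn:lift}, PGD on $\f_u$ from $X_0=\diag(\Lambda I_{r-1},0)$ has iterates $X_t=\diag(\Lambda I_{r-1},Q_uM_tQ_u^\top)$. Therefore $\fro{X_t-X_u}=\fro{M_t-M_\star}$, while $\sigma_r(X_u)=2$. Both claims follow.\qed

\subsection{Comparison to related work: oracle lower bounds}
Hiding a solution in a random direction goes back to Nemirovski and Yudin~\cite{NY}. Carmon et al.~\cite{CDHS} use the method against randomized algorithms that make unbounded queries and see all derivatives. The function $\Fout$ is a short chain in the style of Nesterov's worst-case quadratic~\cite{Nesterov}. In those constructions each query can reveal one more link of the chain. Here the link from $x$ to $z$ stays hidden for exponentially many queries, which is why a well-conditioned convex function can be hard. The freedom to add minors to a function without changing it on rank-one matrices is familiar from the calculus of variations~\cite{Dacorogna}.

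\section{Convergence guarantees and their limits}

Theorem~\ref{thm:main} uses a particular condition number and a particular starting point. This section examines how far each of these can be relaxed.

\subsection{Existing results}
\begin{itemize}
\item Vanishing gradient + small $\kappa$ $\Rightarrow$ no spurious SOSPs.\\
Suppose that the unconstrained minimizer has rank $r_\star\le r$. The condition $\kappa<2$ is sufficient~\cite{HLB}. It was improved to $\kappa<3$ for $r=1$~\cite{ZBL}, and to the sharp condition $\kappa<1+2\sqrt{r/r_\star}$ in general, for symmetric~\cite{Zhang} and asymmetric~\cite{MZ} factorizations. In the same range, PGD with a suitable step size converges linearly from every starting point~\cite{TZhang}.
\item Vanishing gradient + larger $\kappa$ $\Rightarrow$ spurious SOSPs can exist.\\
Quadratic examples appear in~\cite{ZJSL,Zhang,MZ}. They do not give lower bounds for general algorithms. McRae and Zhang~\cite{MZ} ask, for linear measurements, whether factorized methods are fundamentally weaker than convex ones. (Theorem~\ref{thm:kappa} answers a version of this question for general objectives and $r=r_\star=1$.)
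\item Stationarity transfers between formulations.\\
Besides~\cite{HLB}, see~\cite{LKB} for approximate stationary points and~\cite{LLZ} for the manifold formulation. (Theorem~\ref{thm:step} describes when convergence guarantees transfer.)
\end{itemize}
We know of no earlier lower bound that separates factorized queries from full queries.

\subsection{A sharp threshold for the condition number}\label{sec:kappa}

Let $k_\star>0$ be the solution of
\begin{equation}\label{eqn:kstar}
\max_{0\le s\le1}\frac{s^2(1-s)^2}{k+s}=16k^2(1+k)^3,\qquad\text{and put}\quad\kappa_\star=1+\frac1{k_\star}\approx13.85 .
\end{equation}
There is exactly one solution, since the left side is continuous, positive and decreasing in $k$, while the right side increases from $0$ to $\infty$. Taking $s=1/3$ shows that $k_\star>1/13$.

\begin{theorem}\label{thm:kappa}
Let $r=1$ and $\delta>0$. Consider the functions in $\F(\alpha,\beta)$ whose unconstrained minimizer $X_\star$ has rank at most one.
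\begin{enumerate}
\item[(a)] For every $\kappa$, a deterministic algorithm finds $X\in\M_1$ with $\fro{X-X_\star}\le\delta\fro{X_\star}$, using a number of full queries bounded in terms of $\kappa$ and $\delta$ only.
\item[(b)] If $\kappa<\kappa_\star$, the same holds with factorized queries.
\item[(c)] If $\kappa>\kappa_\star$, the class contains a hard family. More generally, for each $r\ge1$ there is a hard family in $\F(\alpha,\beta)$ with unconstrained minimizers of rank $r$.
\end{enumerate}
\end{theorem}
\noindent So at rank one, factorized queries carry enough information well past the value $\kappa=3$ at which spurious SOSPs appear. The algorithms in (a) and (b) search over nets, and their query bounds are far too large for practical use.

The constant $\kappa_\star$ comes from the following statement in three dimensions.

\begin{lemma}\label{lem:three}
Let $F:\R^3\to\R$ be $\alpha$-strongly convex with $\beta$-Lipschitz gradient. Suppose that its minimizer $v=(x,y,z)$ has nonnegative entries, with $y^2\ge2xz$ and $(y,z)\ne0$. If
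\[
y\,\partial_2F(t,0,0)=0\ \text{ for all }t\in\R,\qquad z\,\partial_3F(0)=0,
\]
then $\beta/\alpha\ge\kappa_\star$.
\end{lemma}

\begin{proof}
Suppose that $\beta/\alpha<\kappa_\star$. After multiplying $F$ by a constant, we may assume that $\beta=1+k$ and $\alpha>k$ for some $k>k_\star$. The function $h=F-\frac k2\norm{\cdot-v}^2$ is strongly convex, has a $1$-Lipschitz gradient, and is minimized at $v$. By~\cite[Theorem 2.1.5]{Nesterov},
\begin{equation}\label{eqn:interp}
h(a)\ge h(b)+\inner{\nabla h(b)}{a-b}+\tfrac12\norm{\nabla h(a)-\nabla h(b)}^2\quad\text{for all }a,b.
\end{equation}
As in performance estimation~\cite{THG}, we add up well-chosen instances of this inequality.

If $y=0$, then $z>0$ and $x=0$. This gives $\inner{\nabla F(0)}{v}=0$, which contradicts strong convexity. Hence $y>0$. Let $v_1$ minimize $h$ along the first axis, so that $\nabla h(v_1)=(0,ky,-s)$ for some $s$. Adding~\eqref{eqn:interp} for $(a,b)=(v,v_1)$ and $(v_1,v)$ gives
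\[
\mu:=k(1+k)y^2\le s(z-s).
\]
Thus $0<s<z$, and by a dilation we may assume that $z=1$. Then $\nabla h(0)=(p,ky,k)$ for some $p$. Adding~\eqref{eqn:interp} for $(a,b)=(v,0)$, $(v_1,v)$ and $(0,v_1)$ gives
\[
\mu+k+k^2+ks+s^2\le-px-p^2\le x^2/4 .
\]
This remains true if we decrease $s$ to the smaller root of $s(1-s)=\mu$. It then reads $x^2\ge4(1+k)(k+s)$. Since $y^2\ge2x$,
\[
s^2(1-s)^2=k^2(1+k)^2y^4\ge16k^2(1+k)^3(k+s).
\]
By~\eqref{eqn:kstar} this forces $k\le k_\star$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}(a) and (b)]
We begin with (b). The Hessian of $\g$ at $(0,0)$ determines $\nabla\f(0)$. If $\nabla\f(0)=0$ then $X_\star=0$. Otherwise rescale so that $\alpha=1$ and $\fro{\nabla\f(0)}=1$, which gives $1/\kappa\le\fro{X_\star}\le1$.

The algorithm has an integer parameter $J$. Let $U_0$ and $V_0$ be spanned by the top $\min\{J,n\}$ left and right singular vectors of $\nabla\f(0)$. In round $j=0,\dots,J-1$, take minimal $1/J$-nets of the unit spheres of $U_j$ and $V_j$. Query $\g$ at $(ta,b)$ for all $a,b$ in these nets and all $t=i/J$ with $i$ an integer and $0<|i|\le J^2$. This reveals the vectors $\nabla\f(tab^\top)b$ and $\nabla\f(tab^\top)^\top a$. Adjoin them to $U_j$ and $V_j$, respectively, to form $U_{j+1}$ and $V_{j+1}$. At the end, output the queried matrix with the smallest value of $\f$. The number of queries is bounded in terms of $J$ alone.

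Write $X_\star=\sigma a_\star b_\star^\top$ with unit vectors $a_\star,b_\star$, and let $P_U$ denote projection onto $U$. In some round $j$, the quantity $\norm{P_{U_j}a_\star}^2+\norm{P_{V_j}b_\star}^2$ increases by at most $2/J$. Split $a_\star=a_0+a_\perp$ and $b_\star=b_0+b_\perp$, where $a_0=P_{U_j}a_\star$ and $b_0=P_{V_j}b_\star$. Then
\begin{equation}\label{eqn:stall}
\norm{P_{U_{j+1}}a_\perp}^2+\norm{P_{V_{j+1}}b_\perp}^2\le2/J .
\end{equation}
Choose unit vectors $\bar a\in U_j$ and $\bar b\in V_j$ with $a_0=\norm{a_0}\bar a$ and $b_0=\norm{b_0}\bar b$. We have the orthogonal decomposition $X_\star=xE+Y+Z$, where
\[
E=\bar a\bar b^\top,\quad x=\sigma\norm{a_0}\norm{b_0},\quad Y=\sigma(a_\perp b_0^\top+a_0b_\perp^\top),\quad Z=\sigma a_\perp b_\perp^\top .
\]
The norms $y=\fro{Y}$ and $z=\fro{Z}$ satisfy $y^2\ge2xz$, by the AM--GM inequality.

Fix $t\in\R$ and let $J\to\infty$. Comparing with a nearby query shows that $\nabla\f(tE)\bar b$ is bounded and within $O(1/J)$ of $U_{j+1}$. The same holds for $\nabla\f(tE)^\top\bar a$ and $V_{j+1}$. Together with~\eqref{eqn:stall} and $a_\perp\perp U_0$, this gives
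\begin{equation}\label{eqn:small}
\inner{\nabla\f(tE)}{Y}=O(J^{-1/2}),\qquad|\inner{\nabla\f(0)}{Z}|\le\sigma_{J+1}(\nabla\f(0))\le J^{-1/2},
\end{equation}
with a constant depending only on $t$ and $\kappa$.

We claim that $y^2+z^2\to0$ as $J\to\infty$, uniformly in $n$ and $\f$. If not, take a sequence of instances with $J\to\infty$ and $y^2+z^2$ bounded below. Restrict each $\f-\f(X_\star)$ to a three-dimensional subspace containing $E,Y,Z$. Use orthonormal coordinates in which these matrices are $(1,0,0)$, $(0,y,0)$ and $(0,0,z)$. By the Arzel\`a--Ascoli theorem, along a subsequence the minimizers converge, and the restrictions and their gradients converge locally uniformly. By~\eqref{eqn:small}, the limit $F$ satisfies the hypotheses of Lemma~\ref{lem:three}. This contradicts $\kappa<\kappa_\star$.

Hence $xE$, and with it some queried matrix, is within $o(1)$ of $X_\star$. The output has no larger a value of $\f$, so its distance to $X_\star$ is at most $\sqrt\kappa$ times as large. This proves (b).

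For (a), make full queries at the same matrices. Also adjoin to $U_{j+1}$ the top $\min\{J,n\}$ left singular vectors of each gradient seen in round $j$. Then~\eqref{eqn:stall} gives $\inner{\nabla\f(tE)}{Z}=O(J^{-1/2})$ for every $t$. The limit $F$ now satisfies $\inner{\nabla F(x,0,0)}{(0,y,z)}=0$. Strong convexity forces $y=z=0$, whatever the value of $\kappa$.
\end{proof}
\noindent Part (c) is proved in Appendix~\ref{app}, by turning an extremal function for Lemma~\ref{lem:three} into a template.

\subsection{A sharp threshold for the step size}\label{sec:step}

We now allow the rank constraint to be active, and we suppose that PGD succeeds from every starting point.

\begin{theorem}\label{thm:step}\
\begin{enumerate}
\item[(a)] Let $r\ge1$ and $0<\eta<1/\beta$. Let $\f\in\F(\alpha,\beta)$ have an $L$-Lipschitz Hessian and satisfy $\norm{\nabla\f(0)}\le G$. Suppose that every run of PGD started in $\{X\in\M_r:\f(X)\le\f(0)\}$ is within Frobenius distance $\delta>0$ of a matrix $\widehat X$ after $T$ steps. Then a deterministic factorized algorithm finds a point within $2\delta$ of $\widehat X$, using a number of queries bounded in terms of $(r,\alpha,\beta,L,G,\eta,T,\delta)$ only.
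\item[(b)] Let $r=1$ and $\beta>\alpha>0$, and put $\eta=2/(\alpha+\beta)$. There is a hard family $\f_u\in\F(\alpha,\beta)$, with $L$ and $G$ independent of $n$, such that every run of PGD from every starting point satisfies
\[\fro{X_t-X_u}\le18\cdot2^{-t}\quad\text{for }t\ge3,\qquad\text{where }1\le\sigma_1(X_u)\le1.1.\]
\end{enumerate}
\end{theorem}
\noindent In (b), the product $\eta\beta=2\kappa/(\kappa+1)$ can be any number in $(1,2)$. Part (a) is a quantitative form of the argument in~\cite[Theorem 1]{HLB}, related to the estimates in~\cite{LKB}. It is proved in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:step}(b)]
Rescale so that $\alpha+\beta=2$ and $\eta=1$. For a unit vector $u\perp e_1$, write $x=e_1^\top Xe_1$, $y_1=e_1^\top Xu$, $y_2=u^\top Xe_1$ and $z=u^\top Xu$. Fix $C^\infty$ functions $\omega,\psi$ on $\R$ with
\begin{gather*}
\omega=1\text{ on }[0,4],\qquad\omega=0\text{ on }[9,\infty),\\
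\psi=0\text{ on }(-\infty,\tfrac18],\qquad\psi'\ge0,\qquad\psi'=21\text{ on }[\tfrac14,\infty).
\end{gather*}
Define
\[
\f_u(X)=\tfrac12\fro{X-I}^2-\tau h(X),\qquad h(X)=\omega(\fro{X}^2)\big[x+4(xz-y_1y_2)+\psi(z)\big].
\]
The function $h$ and its first three derivatives are bounded by absolute constants. So for small $\tau>0$ we have $\f_u\in\F(\alpha,\beta)$, with $L$ and $G$ bounded.

\paragraph{The minimizer.} Write $\psi(z)=21z-c_0$ for $z\ge1/4$. Let $X\in\M_1$, so that the minor vanishes. If $\fro{X}\le2$ and $z\ge1/4$, then
\[
\f_u(X)-\tfrac n2-\tau c_0=\tfrac12\fro{X}^2-\inner{I+\tau E_{11}+21\tau uu^\top}{X}\ge-\tfrac12(1+21\tau)^2,
\]
with equality only at $X_u=(1+21\tau)uu^\top$. If $\fro{X}\le2$ and $z<1/4$, the left side is at least $-\frac12(1+\tau)^2-\frac{21}4\tau$, which is larger. If $\fro{X}>2$, it is at least $-O(\tau)$. Thus $X_u$ is the unique minimizer over $\M_1$.

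\paragraph{Hardness.} On $\M_1$, the function $\f_u$ equals $\f_\varnothing(X)=\frac12\fro{X-I}^2-\tau\omega(\fro{X}^2)x$ whenever $\fro{X}>3$ or $z<1/8$. For $X=\fro{X}ab^\top$ with unit vectors $a,b$, one of these open conditions holds as soon as $|a^\top u|<1/24$. So Lemma~\ref{lem:needle} applies.

\paragraph{Convergence.} A PGD step takes $X$ to $\Proj_1(I+\tau H)$, where $H=\nabla h(X)$. This equals $(I+\tau H)ww^\top=ww^\top+O(\tau)$, where $w$ is a top unit eigenvector of $S=\frac12(H+H^\top+\tau H^\top H)$. In particular, $\fro{X_t}\le1.1$ and $z\ge-O(\tau)$ for all $t\ge1$. At any point with these two properties, $H$ is supported on the span of $e_1$ and $u$, where
\[
H=\begin{pmatrix}1+4z&-4y_2\\-4y_1&4x+\psi'(z)\end{pmatrix}.
\]
In this basis $S_{11}>0$, so $w=e_1\cos\vartheta+u\sin\vartheta$ for some $\vartheta$. Consider the complex number
\[
\zeta=S_{22}-S_{11}-2\mathrm iS_{12}=\psi'(z)-1+4(x-z)+4\mathrm i(y_1+y_2)+O(\tau).
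\]
If $\zeta\ne0$, then $e^{2\mathrm i\vartheta}=-\zeta/|\zeta|$. So if $\operatorname{Re}\zeta>0$, the next iterate has $z\ge1/2-O(\tau)$.

At $X_2$ we have $x+z=1+O(\tau)$ and $z\le1+O(\tau)$. Hence $\operatorname{Re}\zeta=\psi'(z)+3-8z+O(\tau)\ge1-O(\tau)$. It follows that $X_3$ lies in the convex set $\mathcal K=\{X:\fro{X}\le1.1,\ z\ge1/4\}$.

On $\mathcal K$ we have $\operatorname{Re}\zeta\ge20-4.4\sqrt2-O(\tau)>13$. So the PGD map is single-valued there, maps $\mathcal K$ into itself, and fixes $X_u$. On $\mathcal K$ the differentials satisfy
\[
|d\zeta|\le\big(4\sqrt2+O(\tau)\big)\fro{dX},\qquad\fro{d(ww^\top)}=\sqrt2\,|d\vartheta|\le\frac{|d\zeta|}{\sqrt2\,|\zeta|}.
\]
The PGD map is therefore Lipschitz on $\mathcal K$ with constant $4/13+O(\tau)\le1/2$. Since $\fro{X_3-X_u}\le2.2$, the stated bound follows.
\end{proof}

\section{Discussion}
The correspondence of Ha, Liu and Barber relates the points at which the two approaches can stop. For strongly convex objectives with a Lipschitz Hessian, it extends to query complexity when PGD uses a step size below $1/\beta$ and succeeds from every starting point. If either condition is dropped, the normal component of the gradient can give PGD an exponential advantage over every factorized algorithm of the same width.

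Several questions remain. Our hard functions are not quadratic. For quadratic $\f$, the function $\g$ is a polynomial that one factorized query determines, so a gap for matrix sensing would need a different argument. We proved the lower bound above $\kappa_\star$ for every rank, but the matching algorithm only for $r=1$. Finally, our results do not cover the boundary cases $\kappa=\kappa_\star$ in Theorem~\ref{thm:kappa} and $\eta=1/\beta$ in Theorem~\ref{thm:step}.

\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}(c)]
By Lemma~\ref{lem:lift}, it suffices to construct a template with $d=2$. Let $k=k_\star$, and let $s$ attain the maximum in~\eqref{eqn:kstar}. Since $\kappa>\kappa_\star$, we may rescale so that $\alpha<k<1+k<\beta$.

\emph{Step 1: an extremal function.} Identify a symmetric $2\times2$ matrix $M$ isometrically with the vector $(M_{11},\sqrt2M_{12},M_{22})$. Put
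\[
x_\star=2\sqrt{(1+k)(k+s)},\qquad y_\star=\sqrt{2x_\star},\qquad M_\star=(x_\star,y_\star,1).
\]
Equation~\eqref{eqn:kstar} says that $k(1+k)y_\star^2=s(1-s)$. In particular $x_\star\le1/(8k)<2$. So $M_\star=ww^\top$ with $w=(\sqrt{x_\star},1)^\top$ has the form required in (T1).

Let $P=(0,ky_\star,-s)$ and $\Gamma=(x_\star/2,\,0,\,-k-s)$, and let $\Delta$ be the triangle with vertices $0$, $P$ and $P-\Gamma$. On $\R^{2\times2}$ define
\[
F_\star(M)=\tfrac{1+k}2\fro{M-M_\star}^2-\tfrac12\operatorname{dist}(M-M_\star,\Delta)^2 .
\]
Interpolating functions of this type appear in~\cite{Drori,THG}. We have $\nabla F_\star(M)=k(M-M_\star)+\Proj_\Delta(M-M_\star)$, where $\Proj_\Delta$ is projection onto $\Delta$. So $F_\star$ is $k$-strongly convex, has a $(1+k)$-Lipschitz gradient, and is minimized at $M_\star$.

We compute the gradient on the axis $\{tE_{11}\}$. Note that $\fro{\Gamma}^2=(k+s)(1+2k+s)$. The residual $D_\lambda=tE_{11}-M_\star-(P-\lambda\Gamma)$ satisfies
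\[
\inner{D_\lambda}{P}=\lambda s(k+s),\qquad\inner{D_\lambda}{\Gamma}=tx_\star/2-(1-\lambda)\fro{\Gamma}^2 .
\]
Put $t_1=2\fro{\Gamma}^2/x_\star$. The point of the edge $[P,P-\Gamma]$ nearest to $tE_{11}-M_\star$ is $P-\lambda\Gamma$, where $\lambda$ is $1-t/t_1$ clipped to $[0,1]$. For this $\lambda$ we have $\lambda\inner{D_\lambda}{\Gamma}\le0$, and hence $\inner{D_\lambda}{0-(P-\lambda\Gamma)}\le0$. So the same point is nearest in the whole triangle. Writing $\phi(t)=F_\star(tE_{11})$, we obtain
\[
\nabla F_\star(tE_{11})=\diag\big(\phi'(t),q(t)\big),\quad\phi'(t)=k(t-x_\star)-\tfrac12\lambda x_\star,\quad q(t)=-(1-\lambda)(k+s).
\]
In particular $q$ is bounded, and $q(t)=0$ for $t\le0$.

Set $\gamma_1=k+\frac12$ and $\gamma_2=k+(k+s)^2/\fro{\Gamma}^2$. The matrix
\begin{equation}\label{eqn:block}
\begin{pmatrix}\phi''(t)&q'(t)\\q'(t)&\gamma_2\end{pmatrix}
\end{equation}
equals $kI$ plus a rank-one orthogonal projection for $0<t<t_1$. It equals $\diag(k,\gamma_2)$ for $t<0$ and for $t>t_1$. In both cases its spectrum lies in $[k,1+k]$, and $|q'|\le1/2$.

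\emph{Step 2: smoothing.} Convolve $F_\star$ in the variable $x=M_{11}$ with a $C^\infty$ probability density supported in $[0,\epsilon]$. Let $\phi_\epsilon,q_\epsilon$ be the corresponding convolutions of $\phi,q$, and note that $q_\epsilon(0)=0$. Next convolve in $M'=(M_{12},M_{21},M_{22})$ with a $C^\infty$ density supported in a ball of radius $\epsilon'$. The result $F_1$ is $C^\infty$, with Hessian spectrum in $[k,1+k]$.

At $tE_{11}$, the value of $F_1$ is $\phi_\epsilon(t)+a_0(t)$, and its gradient in $M'$ is $(0,0,q_\epsilon(t))+a_1(t)$. Each of the errors $a_0,a_1$ is the convolution of the first density with a function that is uniformly $O(\epsilon')$. So they and their first two derivatives are uniformly $O_\epsilon(\epsilon')$. Let $\omega_1$ be a fixed bump function equal to $1$ near $M'=0$. Let $\omega_2$ be a fixed bump function equal to $1$ near $M_\star$ and supported away from the axis. Define
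\begin{align*}
F_2(M)&=F_1(M)-\omega_1(M')\big(a_0(x)+\inner{a_1(x)}{M'}\big),\\
\Fout(M)&=F_2(M)-\omega_2(M)\inner{\nabla F_2(M_\star)}{M-M_\star}.
\end{align*}
Here $\nabla F_2(M_\star)=O(\epsilon)+O_\epsilon(\epsilon')$. Choose $\epsilon$ small, and then $\epsilon'$ small. Then $\Fout$ has curvature strictly inside $(\alpha,\beta)$ and is minimized at $M_\star$. On the axis it has value $\phi_\epsilon$ and gradient $\diag(\phi_\epsilon',q_\epsilon)$.

\emph{Step 3: completing the minor.} Let $m(x)=\int_0^1q_\epsilon'(\theta x)\,d\theta$. Then $xm(x)=q_\epsilon(x)$ and $|m|\le1/2$, and all derivatives of $m$ are bounded. Put
\begin{align*}
\Fin(M)&=\phi_\epsilon(x)+N(M)+m(x)\det M\\
&=\phi_\epsilon(x)+q_\epsilon(x)M_{22}+N(M)-m(x)M_{12}M_{21}.
\end{align*}
On the axis, the Hessian of $\Fin$ has two blocks. The block for $(M_{11},M_{22})$ is an average of the matrices~\eqref{eqn:block}. The block for $(M_{12},M_{21})$ has eigenvalues $\gamma_1\pm m(x)$. Both have spectrum in $[k,1+k]$. At distance $\rho\le1$ from the axis the Hessian differs from this by $O_\epsilon(\rho)$, uniformly in $x$. So $\Fin$ has curvature strictly inside $(\alpha,\beta)$ on some cylinder $\{\rho\le\rho_1\}$, where we may take $\rho_1<\rho(M_\star)$.

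The difference $\Fout-\Fin$ vanishes to first order on the axis, so on this cylinder it satisfies the bounds of Lemma~\ref{lem:glue} with $K=\beta$. Take $L$ large and $\rho_0=e^{-L}\rho_1$. Then $F=(1-\chi)\Fin+\chi\Fout$ has curvature strictly inside $(\alpha,\beta)$ and is minimized at $M_\star$. It satisfies (T2) with $\Phi=\phi_\epsilon$ and $\delta=\rho_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:needle}]
For $u$ uniform on the unit sphere of $\R^p$ and $\norm{a}\le1$, we have $\mathbb P\{|a^\top u|\ge t\}\le2e^{-pt^2/2}$~\cite[Lemma 2.2]{Ball}. Here $p\ge n/2$.

Condition on the random seed of an algorithm that makes at most $T$ queries, and run it with the answers given by $\f_\varnothing$. The resulting queries and output $X$ do not depend on $u$. By (i), except with probability $4Te^{-n\delta_0^2/4}$, the factorized objectives of $\f_u$ and $\f_\varnothing$ agree near every one of these queries. In that case the run on $\f_u$ is identical and also returns $X$.

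Suppose that $X$ is within $\sigma/5$ of both $X_u$ and $X_v$. By (ii), $2-2(u^\top v)^2\le(6/5)^2$, and so $|u^\top v|\ge1/2$. Hence the set of $u$ for which $X$ succeeds has probability at most $2e^{-n/16}$. The total success probability is at most $4Te^{-n\delta_0^2/4}+2e^{-n/16}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Fix a $C^\infty$ function $\chi_0:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi=\chi_0(L^{-1}\log(\rho/\rho_0))$. The gradient and Hessian of $\log\rho$ have norms at most $1/\rho$ and $1/\rho^2$. Those of $\chi$ are therefore $O(1/(L\rho))$ and $O(1/(L\rho^2))$, and they vanish unless $\rho_0\le\rho\le e^L\rho_0$. With $H=F_1-F_0$, the difference of the two Hessians in the lemma is $\nabla\chi\otimes\nabla H+\nabla H\otimes\nabla\chi+H\nabla^2\chi$. This is $O(K/L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
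\emph{Step 1: rotation.} Let $p=n-r+1$, and identify $\R^p$ with the last $p$ coordinates of $\R^n$. Let $u$ be a uniform unit vector in the span of $e_d,\dots,e_p\in\R^p$, and put $Q=Q_u=[e_1\ \cdots\ e_{d-1}\ u]$. Partition $S\in\R^{p\times p}$ into four blocks, with leading block $S^\circ$ of size $d-1$. Extend $N$ to such matrices by giving weight $\gamma_1$ to the two off-diagonal blocks and weight $\gamma_2$ to the trailing block. Define
\[
\varphi_u(S)=F(Q^\top SQ)+N(S-QQ^\top SQQ^\top)=F(Q^\top SQ)+N(S)-N(Q^\top SQ).
\]
The two expressions agree because the orthogonal projection $S\mapsto QQ^\top SQQ^\top$ acts on each block separately. This projection fixes the leading block, so the first expression shows that $\varphi_u$ has curvature strictly inside $(\alpha,\beta)$, uniformly in $n$ and $u$. The second expression and (T2) give
\begin{equation}\label{eqn:blind}
\varphi_u(S)=\Phi(S^\circ)+N(S)\quad\text{if }\rank(S)\le1\text{ and }\rho(Q^\top SQ)<\delta .
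\end{equation}

\emph{Step 2: cutting off.} Partition $D\in\R^{n\times n}$ into blocks $D_{ij}$, with $D_{22}\in\R^{p\times p}$. Let $\gamma=(\alpha+\beta)/2$, and define
\[
H_u(D)=\big(1-\chi(D)\big)\Big(\varphi_u(D_{22})-\tfrac\gamma2\fro{D_{22}}^2\Big),
\]
where $\chi$ is given by Lemma~\ref{lem:glue} for the norm $\fro{D}$ and the radius $\rho_0=R_0$. The second factor has a bounded Hessian, and its value and gradient at $0$ are bounded independently of $n$. So the lemma applies with a constant $K$. For a large constant $L$, the function $\frac\gamma2\fro{D}^2+H_u(D)$ has curvature strictly inside $(\alpha,\beta)$. Moreover, $H_u$ vanishes for $\fro{D}\ge R:=e^LR_0$, and its first two derivatives are bounded by constants.

\emph{Step 3: the Schur complement.} Put $D=X-\diag(\Lambda I_{r-1},0)$. For $\fro{D}<R+2$ and $\Lambda>2(R+2)$, define
\[
\Psi(D)=D-\diag\big(0,\,D_{21}(\Lambda I+D_{11})^{-1}D_{12}\big).
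\]
If $r=1$, this means $\Psi(D)=D=X$. The map $\Psi(D)-D$ and its first two derivatives are $O(1/\Lambda)$, with constants depending only on $R$. Set
\[
\f_u(X)=\tfrac\gamma2\fro{D}^2+H_u(\Psi(D)).
\]
For large $\Lambda$ we have $\fro{\Psi(D)-D}\le1$. So the last term vanishes for $R+1<\fro{D}<R+2$, and we extend it by zero. The Hessian of $\f_u$ is $\gamma I+\nabla^2H_u(\Psi(D))+O(1/\Lambda)$, so $\f_u\in\F(\alpha,\beta)$ for a large constant $\Lambda$. At block-diagonal $D$, we have $\Psi(D)=D$ and the derivative of $\Psi$ is the identity. This gives~\eqref{eqn:lift}.

\emph{Step 4: hardness.} Define $\f_\varnothing$ in the same way, with $\Phi(S^\circ)+N(S)$ in place of $\varphi_u(S)$. Let $X\in\M_r$. If $\fro{D}>R+1$, then $\f_u=\f_\varnothing$ near $X$. Otherwise $S=\Psi(D)_{22}$ is the Schur complement of an invertible block of $X$ of size $r-1$, so $\rank(S)\le1$. The same is true at nearby points of $\M_r$. Write $S=\fro{S}ab^\top$ with unit vectors $a,b$. Then
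\[\rho(Q^\top SQ)\le(R+2)\big(|a^\top u|+|b^\top u|\big).\]
By~\eqref{eqn:blind} and continuity, condition (i) of Lemma~\ref{lem:needle} holds with $\delta_0=\delta/(2R+4)$. Finally, $\sigma_r(X_u)=\norm{w}^2$, and the trailing block of $Qww^\top Q^\top$ is $w_d^2uu^\top$. So (T1) gives condition (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}(a)]
On $\M_r$ we have $\f(X)\ge\f(0)-G\sqrt r\fro{X}+\frac\alpha2\fro{X}^2$. So the sublevel set in the theorem lies in a ball of radius $2G\sqrt r/\alpha$, and $\f\ge\f(0)-rG^2/(2\alpha)$ on it. For $X$ in this set, take a singular value decomposition $X=U\Sigma V^\top$ with $r$ columns, and put $A=U\Sigma^{1/2}$, $B=V\Sigma^{1/2}$. In the direction $(A_1,B_1)$, the Hessian of $\g$ is
\begin{equation}\label{eqn:hess}
2\inner{\nabla\f(X)}{A_1B_1^\top}+\nabla^2\f(X)(D,D),\qquad D=AB_1^\top+A_1B^\top .
\end{equation}
Also $\norm{\nabla\f(X)}\le G+\beta\fro{X}$. Hence, on the unit ball around $(A,B)$, the Hessian of $\g$ is bounded by $K$ and is $K$-Lipschitz, for some $K\ge1$ depending only on $(r,\alpha,\beta,L,G)$.

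Fix $\xi\in(0,1)$ and start at $X=0$. If the gradient of $\g$ has norm greater than $\xi$, move a distance $\xi/K$ against it. Otherwise, if $\nabla^2\g$ has an eigenvalue below $-\xi$, move a distance $\xi/K$ along the eigenvector, signed so that the first-order term is nonpositive. Either move lowers $\g$ by at least $\xi^3/(3K^2)$. Refactor as above and repeat. After a bounded number of queries we reach $(A,B)$ with $\fro{\nabla\g}\le\xi$ and $\nabla^2\g\succeq-\xi I$. We output $X=AB^\top$.

Let $u_r,v_r$ be the last columns of $U,V$, and let $\sigma=\sigma_r(X)$. For unit vectors $a,b$, taking $(A_1,B_1)=(-ae_r^\top,be_r^\top)$ in~\eqref{eqn:hess} gives
\[
a^\top\nabla\f(X)b\le\tfrac12\beta\sigma\fro{u_rb^\top-av_r^\top}^2+\xi .
\]
If $\sigma\le\xi$, this shows that $\norm{\nabla\f(X)}\le(2\beta+1)\xi$. If $\sigma>\xi$, it shows that the normal part $(I-UU^\top)\nabla\f(X)(I-VV^\top)$ has spectral norm at most $\beta\sigma+\xi$. In that case the rest of $\nabla\f(X)$ has norm at most $\fro{\nabla\g}/\sqrt\sigma\le\sqrt\xi$. In both cases we can write $\nabla\f(X)=H+E$, where
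\[
U^\top H=0,\qquad HV=0,\qquad\norm{H}\le\beta\sigma,\qquad\norm{E}\le(2\beta+2)\sqrt\xi .
\]
By the Eckart--Young theorem, $X$ is a nearest point of $\M_r$ to $X-H/\beta$. With $\nu=\sqrt{2r}(2\beta+2)\sqrt\xi$, it follows that
\[
\inner{\nabla\f(X)}{Z-X}\ge-\tfrac\beta2\fro{Z-X}^2-\nu\fro{Z-X}\quad\text{for all }Z\in\M_r.
\]

Now run PGD from $X_0=X$, and put $d_t=\fro{X_t-X}$. The point $X_{t+1}$ is at least as close to $X_t-\eta\nabla\f(X_t)$ as $X$ is, and the map $Z\mapsto Z-\eta\nabla\f(Z)$ is nonexpansive. Therefore
\[
d_{t+1}^2\le2\inner{X_t-\eta\nabla\f(X_t)-X}{X_{t+1}-X}\le2d_td_{t+1}+\eta\beta d_{t+1}^2+2\eta\nu d_{t+1}.
\]
So $d_{t+1}\le2(d_t+\eta\nu)/(1-\eta\beta)$, with $d_0=0$. For $\xi$ small enough, depending only on the listed parameters, this gives $d_T\le\delta$. Since $\fro{X_T-\widehat X}\le\delta$, we conclude that $\fro{X-\widehat X}\le2\delta$.
\end{proof}

\end{document}
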